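# Kernel Independent Component Analysis with Kernels of Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bach and Jordan showed that the maximal correlation over a Gaussian reproducing kernel Hilbert space vanishes only at independence, and hence is a contrast function for independent component analysis (ICA). We show that two dimensions suffice in place of this infinite-dimensional space. Each component is assigned the identity function and one random nonlinearity. For any number of finite-variance sources, at most one of them Gaussian, the resulting contrast almost surely vanishes only at the separating matrices, and it grows at least linearly with the distance to them. Dimension two is optimal, and no finite-dimensional choice serves all source distributions at once. A single space shared by all components can have dimension three. Outside the ICA model, the required dimension is linear in the number of components.

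## 1 Introduction

In independent component analysis one observes a linear mixture

$$y=Ax \tag{1}$$

of $m\ge2$ independent sources $x_1,\dots,x_m$, and seeks a matrix $W$ for which $z=Wy$ recovers them. Throughout, *sources* have mean zero and variance one, and at most one is Gaussian. Once the data are whitened, $A$ and $W$ are orthogonal. Separation then means that $B=WA$ lies in the set $\mathcal P$ of signed permutation matrices.

Bach and Jordan (2001) measure the dependence of two components by their $\mathcal F$-correlation, the largest correlation obtained by applying functions from a space $\mathcal F$. Their Theorem 2 states that, for the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, this quantity is zero exactly at independence. Pairwise independence forces separation (Comon, 1994), so the $\mathcal F$-correlation is a valid contrast function.

The theorem was later extended to universal kernels (Gretton et al., 2005) and to characteristic kernels (Fukumizu et al., 2008; see Szabó and Sriperumbudur, 2018, for the exact condition). On the real line all of these spaces have infinite dimension. Sela and Kimmel (2016) use finitely many random features, justified by convergence as their number grows. Jitkrittum et al. (2017) show that random features almost surely detect the dependence of one fixed pair. A contrast function, however, must detect dependence for a continuum of matrices simultaneously. General results giving such uniformity (Sontag, 2002, Amir et al., 2023) need more random functions than there are parameters, and so give a dimension that grows with $m$.

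We prove that the dimension need not grow. Give the $i$th component the rank-two kernel $uv+f_i(u)f_i(v)$, where the $f_i$ are independent random elements of the Gaussian RKHS, drawn without knowledge of the sources. Then almost surely there is $c>0$ such that the $\mathcal F$-correlation satisfies

$$\rho(Bx)\ \ge\ c\,\operatorname{dist}(B,\mathcal P)\qquad\text{for all }B\in O(m), \tag{2}$$

where dist is the Frobenius distance. No density, higher moment or condition on kurtosis is assumed.

The difficulty is that the decorrelation equations can be highly redundant, as happens for discrete or identically distributed sources. For sources with all moments finite, we show that every lost equation is matched by a lost parameter. For the other sources, we show that a cross-covariance operator has infinite rank, which supplies further equations.

Section 2 contains background material. We prove (2) in Section 3, and show in Section 4 that the dimension and the role of the ICA model are sharp. Section 5 discusses related work and open questions.

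## 2 Background

In this section we define the contrast and the random functions, and list the classical facts that we use. We write $\mathrm i$ for the imaginary unit. Linear spans are real unless stated otherwise.

### 2.1 The $\mathcal F$-correlation

For finite-dimensional function spaces $\mathcal F_1,\dots,\mathcal F_m$, let

$$\rho(z)=\max_{i\ne j}\ \max_{g\in\mathcal F_i,\ g'\in\mathcal F_j}\operatorname{corr}\big(g(z_i),g'(z_j)\big),$$

where a correlation with a constant is zero. Different spaces for different components are allowed in Theorem 1 of Bach and Jordan (2001).

Their two population contrasts are $-\frac12\log\lambda_{\min}(R)$ and $-\frac12\log\det R$. Here $R$ is the joint correlation matrix of orthonormal bases of the centered spaces. The bases can be chosen so that $\rho$ is an off-diagonal entry of $R$. Then $\lambda_{\min}(R)\le1-\rho$, and the Hadamard–Fischer inequality gives $\det R\le1-\rho^2$. The two contrasts therefore have the same zeros as $\rho$, and are at least $\rho/2$ and $\rho^2/2$, respectively.

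### 2.2 Random functions

Let $G(u)$ be the Gaussian kernel $e^{-u^2/2\sigma^2}$ or the sinc kernel $(\sin u)/u$. In both cases $G(u)=\int e^{\mathrm itu}\nu(t)\,dt$ with $\nu>0$ on $(-1,1)$. Fix a dense sequence $(u_n)_{n\ge1}$ in $\mathbb R$. A *random function* is

$$f=\sum_{n\ge1}\xi_ne_n,\qquad e_n(u)=2^{-n}G(u-u_n),$$

with $\xi_n$ independent and uniform on $[-1,1]$. It satisfies $|f|\le1$ and has a bounded continuous derivative. It lies in the Gaussian RKHS, in the sinc case because its Fourier transform is bounded and compactly supported. "Almost surely" refers to the coefficients $\xi_n$, and expectations are taken with these fixed.

For any finite complex measure $\mu$,

$$\int e_n\,d\mu=0\ \text{ for all }n\quad\Longrightarrow\quad\hat\mu(t):=\int e^{\mathrm itu}\mu(du)=0\ \text{ for }|t|<1. \tag{3}$$

Indeed, the Fourier transform of $\hat\mu\nu$ is continuous and vanishes on a dense set. For the Gaussian kernel the conclusion holds for all $t$.

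A nonzero linear form in $f$ is almost surely nonzero, as one sees by conditioning on all coefficients but one. Applying this twice gives the same for a nonzero bilinear form in two independent random functions.

### 2.3 Cumulants and dimension

A characteristic function that is $C^\infty$ near zero belongs to a law with all moments finite. If it equals $e^{-t^2/2}$ near zero, the law is Gaussian (Lukacs, 1970). A law with all moments finite and only finitely many nonzero cumulants is Gaussian (Marcinkiewicz, 1939).

A semialgebraic set is a finite union of $C^1$ manifolds, and its dimension is the largest of their dimensions. Its image under a semialgebraic map is semialgebraic. If all fibers of the map have dimension at most $p$, then the dimension of the set exceeds that of the image by at most $p$ (Bochnak et al., 1998, van den Dries, 1998).

## 3 Contrast functions of finite rank

We first state a counting principle. We then count equations and parameters for one component and for two, and combine the counts in Section 3.4.

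### 3.1 Equations and parameters

The following is a form of the standard transversality argument (cf. Sauer et al., 1991). Let $\xi\in[-1,1]^{\mathbb N}$ collect the coefficients of finitely many independent random functions.

**Lemma 1** *Let $\Theta$ be a $C^1$ manifold of dimension $q$. Let $H_\alpha(\theta,\xi)$ be countably many real functions that are jointly continuous, along with their first partial derivatives in $\theta$ and in each $\xi_n$. Almost surely there is no $\theta$ at which all the $H_\alpha$ vanish and the matrix $(\partial H_\alpha/\partial\xi_n)$ has rank greater than $q$.*

**Proof** There are countably many choices of $q+1$ equations and $q+1$ coefficients. Fix one, and consider the pairs $(\theta,\xi)$ at which these equations hold and the corresponding minor is nonzero. This set is $\sigma$-compact, so its projection to $\xi$ is measurable.

Fix all other coefficients. By the implicit function theorem, the section of this set in $\Theta\times(-1,1)^{q+1}$ is a $C^1$ manifold of dimension $q$. Its projection to $\mathbb R^{q+1}$ is therefore Lebesgue null. Fubini's theorem finishes the proof. ■

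The lemma extends to semialgebraic $\Theta$ by decomposition into manifolds. Its regularity hypothesis holds for the covariances below by dominated convergence.

### 3.2 One component

Let $\varphi_k$ be the characteristic function of $x_k$. Since $\operatorname{Re}\varphi_k(t)\ge1-t^2/2$, the function $\psi_k=\log\varphi_k$ is $C^2$ on $[-1,1]$. Put

$$h_k(t)=\psi_k'(t)/t,\qquad h_k(0)=-1.$$

This function is continuous and satisfies $h_k(-t)=\overline{h_k(t)}$. It is constant near zero only if $x_k$ is Gaussian.

For a unit vector $b$ with support $S$, let $V(b)$ be the span of the functions $h_k(b_k\,\cdot)$ on $[0,1]$, for $k\in S$. Define

$$r(b)=\dim V(b)-1,\qquad M(b;f)=E\big[f(b^Tx)\,(x-bb^Tx)\big].$$

If $B\in O(m)$ has rows $b_1,\dots,b_m$ and $z=Bx$, then

$$M(b_i;f)=\sum_{j\ne i}\operatorname{cov}(f(z_i),z_j)\,b_j. \tag{4}$$

Thus the decorrelation of $f(z_i)$ from all other components is a condition on the single row $b_i$.

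Let $v=\sum_{k\in S}c_kh_k(b_k\,\cdot)$ satisfy $v(0)=0$. Set $\lambda_k=c_k/b_k$ on $S$ and $\lambda_k=0$ elsewhere. Then $\lambda^Tb=0$, and

$$\lambda^TM(b;f)=E[f(b^Tx)\lambda^Tx],\qquad E\big[e^{\mathrm itb^Tx}\lambda^Tx\big]=-\mathrm it\,v(t)\prod_k\varphi_k(b_kt). \tag{5}$$

By (3), if $\lambda^TM(b;e_n)=0$ for all $n$, then $v=0$. The functions $v$ considered here form a space of dimension $r(b)$. Hence

$$\operatorname{rank}\big(M(b;e_n)\big)_{n\ge1}\ \ge\ r(b). \tag{6}$$

Call a source *light* if all its moments are finite, and *heavy* otherwise. Let $L$ be the set of light indices. For $k\in L$, with cumulants $\kappa_{k,n}$, define the sequence

$$s_k(\beta)=(\kappa_{k,n+2}\,\beta^n)_{n\ge0}.$$

Let $\ell(b)$ be the dimension of the span of the $s_k(b_k)$, for $k\in S\cap L$. Put $d(b)=\ell(b)-1$ if $S\subset L$, and $d(b)=\ell(b)$ otherwise.

**Lemma 2** *We have $d(b)\le r(b)$. The unit vectors with a given support $S$ and a given value $d(b)=d$ form a semialgebraic set, whose projection to the light coordinates has dimension at most $d$.*

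**Proof** For light $k$, the $n$th Taylor coefficient of $h_k(\beta\,\cdot)$ is the $n$th entry of $s_k(\beta)$ times $\mathrm i^{n+2}/(n+1)!$. The light functions therefore span a subspace of $V(b)$ of dimension at least $\ell(b)$.

If $k\in S$ is heavy, then $h_k(b_k\,\cdot)$ lies outside this subspace. Otherwise the linear relation would extend to $[-1,1]$ by conjugation, and $\varphi_k$ would be $C^\infty$ near zero. This proves $d(b)\le r(b)$.

An upper bound on $\ell(b)$ is expressed by the vanishing of countably many polynomial minors. Finitely many of these suffice, by the Hilbert basis theorem. The set in the statement is thus semialgebraic, and so is

$$Y=\big\{\beta\in(\mathbb R\setminus\{0\})^{S\cap L}:\ \dim\operatorname{span}\{s_k(\beta_k)\}=\ell\big\}.$$

Cover $Y$ by finitely many semialgebraic pieces, on each of which a fixed set $I$ of $\ell$ indices gives a basis of the span. We may require that $I$ contain the Gaussian index, if $S$ has one.

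For $k\in(S\cap L)\setminus I$, infinitely many cumulants of $x_k$ are nonzero. Sequences $s_k(\beta)$ with distinct positive values of $|\beta|$ are then linearly independent, because the term with the largest $|\beta|$ dominates along those cumulants. So once $\beta_I$ is fixed, at most $2\ell$ values of $\beta_k$ place $s_k(\beta_k)$ in the span. The projection of the piece to $\beta_I$ has finite fibers, and $\dim Y\le\ell$.

Finally, $Y$ is invariant under positive scaling. If $S\subset L$, the unit vectors in $Y$ therefore form a set of dimension at most $\ell-1$. ■

### 3.3 Two components

For orthonormal vectors $a,b$, let $C(a,b)$ be the infinite matrix with entries $\operatorname{cov}(e_n(a^Tx),e_{n'}(b^Tx))$. Let $\Delta(s,t)$ be the joint characteristic function of $(a^Tx,b^Tx)$ minus the product of the marginal ones. Let $T=\{k:a_kb_k\ne0\}$ index the shared sources.

The first lemma treats rows for which (6) provides no equation.

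**Lemma 3** *The set $Z$ of unit vectors with $r(b)=0$ is finite. If $a,b\in Z$ are orthogonal and $T\neq\varnothing$, then $C(a,b)\ne0$.*

**Proof** If $b\in Z$, the functions $h_k(b_k\,\cdot)$ on the support of $b$ coincide, since they are proportional and agree at zero. Let $k\ne l$ be in the support, labeled so that $x_l$ is not Gaussian. For small $t$,

$$|h_k(t)+1|=\big|h_l(|b_l/b_k|\,t)+1\big|.$$

Suppose that another vector of $Z$, with $k$ and $l$ in its support, gave a different ratio $|b_l/b_k|$. Then $|h_l+1|$ would be invariant near zero under a dilation by a factor in $(0,1)$. Iterating, it would vanish near zero, and $x_l$ would be Gaussian. The ratio therefore depends only on $(k,l)$, and $Z$ is finite.

Now take $a,b$ as in the statement. Orthogonality gives $|T|\ge2$. By the preceding paragraph, $\gamma=|b_k/a_k|$ does not depend on $k\in T$. Neither does $\chi(t)=\psi_k''(a_kt)$, which is the derivative of $t\,h_k(a_kt)$.

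If $C(a,b)=0$, two applications of (3) give $\Delta=0$ on $(-1,1)^2$. Taking logarithms of the characteristic functions near the origin and applying $\partial_s\partial_t$, we obtain

$$0=\sum_{k\in T}a_kb_k\,\chi\big(s+(b_k/a_k)t\big)=p\,\big[\chi(s+\gamma t)-\chi(s-\gamma t)\big].$$

Here $p>0$ is the sum of the positive products $a_kb_k$, and we have used $a^Tb=0$. Thus $\chi$ is constant near zero, so every source in $T$ is Gaussian. This contradicts $|T|\ge2$. ■

The second lemma treats the heavy coordinates, which Lemma 2 does not control.

**Lemma 4** *If $T$ contains a heavy index, then $C(a,b)$ has infinite rank.*

**Proof** Suppose that the rank is finite. By (3), the functions

$$s\mapsto E\big[e^{\mathrm isa^Tx}\big(e_n(b^Tx)-Ee_n(b^Tx)\big)\big],\qquad n\ge1,$$

span a finite-dimensional complex space on $(-1,1)$. Hence there are finitely many points $s_p$ and functions $\alpha_p$ such that every member $g$ of this space satisfies $g(s)=\sum_p\alpha_p(s)g(s_p)$. Applying (3) in the second variable gives

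$$\Delta(s,t)=\sum_p\alpha_p(s)\Delta(s_p,t)\qquad\text{on }(-1,1)^2.$$

The joint characteristic function thus has finite rank on this square.

Let $\Psi(s,t)$ be the characteristic function of $U=\sum_{k\in T}a_kx_k$ and $U'=\sum_{k\in T}b_kx_k$. The unshared sources contribute only nonvanishing factors in $s$ alone or in $t$ alone. So $\Psi$ also has finite rank on the square. Choosing a maximal nonsingular matrix of its values, we get a finite expansion

$$\Psi(s,t)=\sum_{p,q}c_{pq}\,\Psi(s,t_q)\,\Psi(s'_p,t). \tag{7}$$

Suppose that the sources in $T$ have finite moments of an even order $n$. Each factor in (7) is then $C^n$. Apply the centered difference $g\mapsto g(\cdot+\varepsilon)-g(\cdot-\varepsilon)$ to (7), $n$ times in each variable, at the origin. This gives

$$4^nE\big[\sin^n(\varepsilon U)\sin^n(\varepsilon U')\big]=O(\varepsilon^{2n}).$$

By Fatou's lemma, $E[U^nU'^n]<\infty$.

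For $k\in T$, Fubini's theorem now gives constants $\alpha,\beta$ with $E[(a_kx_k+\alpha)^n(b_kx_k+\beta)^n]<\infty$. Hence $Ex_k^{2n}<\infty$. Starting from $n=2$ and repeating, we find that every source in $T$ is light. ■

### 3.4 Kernels of rank two

**Theorem 1 (Separation with rank two)** *Let $x_1,\dots,x_m$ be independent, with mean zero and variance one, and with at most one Gaussian. Let $f_1,\dots,f_m$ be independent random functions, and let $\mathcal F_i=\operatorname{span}\{\mathrm{id},f_i\}$. Almost surely there is $c>0$ such that (2) holds. In particular, simultaneously for all $B\in O(m)$,*

$$\rho(Bx)=0\iff Bx\text{ has independent components}\iff B\in\mathcal P.$$

**Proof** Write $z=Bx$ and $Q_{ij}=\operatorname{cov}(f_i(z_i),f_j(z_j))$. Let $\Gamma(B)$ be the largest of the numbers $|Q_{ij}|$ and $|\operatorname{cov}(f_i(z_i),z_j)|$, for $i\ne j$. The function $\Gamma$ is continuous. It is at most $\rho(Bx)$, because all the variances involved are at most one. We prove (2) for $\Gamma$.

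*Step 1: parameters.* Partition $O(m)$ into finitely many semialgebraic sets $\Sigma$, by fixing the support of each row $b_j$ and the value $d_j=d(b_j)$. Fix one such set. Let $\mathcal E$ be the set of unordered pairs of rows that share a heavy source. We claim that

$$\dim\Sigma\ \le\ |\mathcal E|+\sum_{j\ne i}d_j\qquad\text{for every }i. \tag{8}$$

Project $\Sigma$ to the light columns. By Lemma 2, the light entries of the rows $j\ne i$ range over a set of dimension at most $\sum_{j\ne i}d_j$. They determine the light entries of row $i$ up to signs, since columns have unit norm. The image therefore has dimension at most $\sum_{j\ne i}d_j$.

Let $\dot B$ be tangent at $B$ to a manifold contained in a fiber of this projection. Then $\dot B$ vanishes in the light columns and outside the support of $B$. The matrix $\dot BB^T$ is skew-symmetric, and its $(j,j')$ entry is $\sum_{k\notin L}\dot B_{jk}B_{j'k}$. This entry is zero unless $\{j,j'\}\in\mathcal E$. Since $\dot B\mapsto\dot BB^T$ is injective, the fiber has dimension at most $|\mathcal E|$. This proves (8).

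*Step 2: equations.* By (4), a zero of $\Gamma$ in $\Sigma$ satisfies

$$M(b_j;f_j)=0\quad(1\le j\le m),\qquad Q_{ij}=0\quad(\{i,j\}\in\mathcal E). \tag{9}$$

We claim that, almost surely, the Jacobian of this system in $\xi$ has rank at least $|\mathcal E|+\sum_jr(b_j)$ at every $B\in\Sigma$.

The vectors $M(b_j;f_j)$ involve disjoint sets of coefficients, so by (6) they contribute rank at least $\sum_jr(b_j)$. It remains to show that the gradients of the $Q_{ij}$ are linearly independent modulo theirs.

Consider a linear relation in which the gradient of some $Q_{ij}$ has coefficient $\alpha_{ij}\ne0$. Read it in the coordinates belonging to $f_i$. For some $\beta\in\mathbb R^m$, we get

$$\sum_{j':\{i,j'\}\in\mathcal E}\alpha_{ij'}\operatorname{cov}\big(e_n(z_i),f_{j'}(z_{j'})\big)+\beta^TM(b_i;e_n)=0\qquad\text{for all }n.$$

This is a countable system with the finite-dimensional parameter $(B,\alpha,\beta)$. Its Jacobian in the coefficients of $f_j$ is $\alpha_{ij}C(b_i,b_j)$, which has infinite rank by Lemma 4. By Lemma 1, almost surely no such relation exists at any $B\in\Sigma$. This proves the claim.

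*Step 3: zeros.* If some row of $B\in\Sigma$ has $r(b_i)\ge1$, then Lemma 2 and (8) give

$$|\mathcal E|+\sum_jr(b_j)\ \ge\ |\mathcal E|+\sum_{j\ne i}d_j+1\ >\ \dim\Sigma.$$

Lemma 1, applied to (9), shows that almost surely no such $B$ is a zero of $\Gamma$. Every zero thus has all its rows in $Z$.

By Lemma 3, these matrices form a finite set, which does not depend on $\xi$. If one of them is outside $\mathcal P$, two of its rows share a source, so $C(b_i,b_j)\ne0$ for those rows. Then $Q_{ij}$ is a nonzero bilinear form in $f_i,f_j$, and is almost surely nonzero. Hence, almost surely, $\Gamma$ vanishes only on $\mathcal P$.

*Step 4: growth.* For a non-Gaussian source $x_k$, the functionals

$$f\mapsto Ef'(x_k),\qquad f\mapsto E[x_kf(x_k)] \tag{10}$$

are linearly independent on the span of the $e_n$. Indeed, suppose that their combination with coefficients $(p,q)$ vanishes. The argument for (3) gives $pt\varphi_k(t)=q\varphi_k'(t)$, that is, $p=qh_k(t)$, on $(-1,1)$. Since $h_k$ is not constant, $p=q=0$.

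Fix $P\in\mathcal P$ and rename $Px$ as $x$. The orthogonal matrices near $P$ then give $z=e^\Omega x$ with $\Omega$ small and skew-symmetric. Differentiating and using independence, we find for $i\ne j$ that

$$\operatorname{cov}(f_i(z_i),z_j)=\Omega_{ij}\,E\big[f_i'(x_i)-x_if_i(x_i)\big]+o(\|\Omega\|).$$

The expectation is almost surely nonzero when $x_i$ is not Gaussian, and each pair $\{i,j\}$ contains such an index. Thus $\Gamma$ grows at least linearly near each of the finitely many points of $\mathcal P$. Away from them, Step 3 and compactness give a positive lower bound. ■

The identity does not belong to the Gaussian RKHS, but $g_\tau(u)=ue^{-u^2/2\tau^2}$ does when $\tau>\sigma/\sqrt2$. We can therefore stay inside the space of Bach and Jordan.

**Corollary 1** *Almost surely, for all sufficiently large $\tau$, the two-dimensional subspaces $\operatorname{span}\{g_\tau,f_i\}$ of the Gaussian RKHS satisfy (2).*

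**Proof** We have $|g_\tau(u)|\le|u|$, the derivatives $g_\tau'$ are uniformly bounded, and $g_\tau\to\mathrm{id}$ in $C^1$ on compact sets. By dominated convergence, the function

$$B\mapsto\operatorname{cov}(f_i(z_i),g_\tau(z_j)-z_j)$$

tends to zero in $C^1$ on a ball of matrices containing $O(m)$. It also vanishes on $\mathcal P$. For large $\tau$, replacing the identity by $g_\tau$ thus changes $\Gamma$ by at most $\frac c2\operatorname{dist}(B,\mathcal P)$. The variances remain at most one. ■

### 3.5 A common kernel

One more function allows all components to use the same space.

**Theorem 2** *Let $x$ be as in Theorem 1, and let $f,g$ be independent random functions for the sinc kernel. Almost surely, (2) holds for some $c>0$ with $\mathcal F_1=\dots=\mathcal F_m=\operatorname{span}\{\mathrm{id},f,g\}$.*

**Proof** In Appendix A we show that, almost surely, every unit vector with $M(b;f)=M(b;g)=0$ belongs to $Z$. By (4), every zero of $\rho$ then has its rows in $Z$. Lemma 3, applied to the bilinear forms $\operatorname{cov}(f(z_i),g(z_j))$, almost surely excludes the finitely many such matrices outside $\mathcal P$. Step 4 now applies with $f_i=f$, taking $\Gamma$ to be the largest absolute covariance between distinct components transformed by $\mathrm{id}$, $f$ or $g$. ■

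## 4 Optimality

We now examine three features of Theorem 1: the dimension, the dependence of the exceptional null set on the sources, and the ICA model.

### 4.1 Dimension and randomness

**Theorem 3** *(a) Suppose that $x_1$ and $x_2$ have the same positive, symmetric, non-Gaussian density. Then (2) fails for every choice of spaces $\mathcal F_i=\operatorname{span}\{g_i\}$ in which the $g_i$ have bounded continuous derivatives. If the $g_i$ are independent random functions, then $\rho(Bx)$ almost surely has a zero outside $\mathcal P$.*

*(b) Fix any $B\in O(m)$, and any finite-dimensional spaces of functions that are square integrable for the standard Gaussian law. There are sources, all non-Gaussian, with $\rho(Bx)=0$.*

**Proof** (a) Rotate the first two coordinates by an angle $\theta$. The only covariance that can be nonzero is

$$q(\theta)=\operatorname{cov}\big(g_1(x_1\cos\theta+x_2\sin\theta),\ g_2(x_2\cos\theta-x_1\sin\theta)\big).$$

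We may assume that $g_1,g_2$ are nonconstant, so that the variances are positive. The function $q$ has period $\pi/2$, and $q(0)=0$.

If $q'(0)=0$, then $\rho=o(|\theta|)$ and (2) fails. If $q'(0)\ne0$, then $q$ has opposite signs just above $0$ and just below $\pi/2$, so it vanishes in between. Finally,

$$q'(0)=Eg_1'(x_1)\,E[x_2g_2(x_2)]-E[x_1g_1(x_1)]\,Eg_2'(x_2).$$

This bilinear form is nonzero, because the functionals (10) are independent. For random functions it is therefore almost surely nonzero.

(b) Start from standard Gaussian variables, for which $\rho(Bx)=0$. This condition depends on finitely many expectations $E[g(z_i)g'(z_j)]$ and $Eg(z_i)$.

For $k=1,\dots,m$ in turn, multiply the density of $x_k$ by $1+\eta_k$, where $0<\|\eta_k\|_\infty\le\frac12$. Choose $\eta_k$ orthogonal, under the Gaussian law, to $1,u,u^2$ and to the current conditional expectations of those finitely many quantities given $x_k=u$. These functions are integrable, since the joint density stays below $(3/2)^m$ times the Gaussian one. Such an $\eta_k$ exists, because we impose finitely many linear conditions on $L^\infty$. Each step preserves all the required expectations and makes $x_k$ non-Gaussian. ■

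### 4.2 Arbitrary random vectors

Without the ICA model, the theorem of Bach and Jordan still has a finite-dimensional form that is uniform in $W$. The dimension it needs is of order $m$.

**Theorem 4** *(a) Let $y$ be any integrable random vector in $\mathbb R^m$. Let each $\mathcal F_i$ be spanned by $2m-2$ random functions for the Gaussian kernel, all independent. Almost surely, for every $W\in O(m)$, we have $\rho(Wy)=0$ if and only if $Wy$ has pairwise independent components.*

*(b) For $m\ge4$, there is a whitened $y$ for which this equivalence fails at some $W$, for every choice of spaces as in Theorem 3(b) with dimension at most $m-3$.*

**Proof** (a) The orthonormal pairs $(a,b)$ form a manifold of dimension $2m-3$. Define $C(a,b)$ with $y$ in place of $x$. By (3) for the Gaussian kernel, $C(a,b)\neq0$ whenever $a^Ty$ and $b^Ty$ are dependent. Let $(f_p)$ and $(g_q)$ be the random functions of two different components.

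For fixed $n$, the $2m-2$ equations $\operatorname{cov}(e_n(a^Ty),g_q(b^Ty))=0$ have full rank wherever the $n$th row of $C(a,b)$ is nonzero. By Lemma 1, almost surely every dependent pair has $\operatorname{cov}(e_n(a^Ty),g_q(b^Ty))\ne0$ for some $n$ and $q$. For that $q$, the $2m-2$ equations $\operatorname{cov}(f_p(a^Ty),g_q(b^Ty))=0$ have full rank. A second application of Lemma 1 shows that they do not all hold.

(b) Put $n=m-2$, and write $\omega=(\omega',\omega_m)$ with $\omega'\in\mathbb R^{n+1}$. Define

$$p(\omega')=\big(|\omega'|^2-n\omega_{n+1}^2\big)\sum_{l=1}^n\omega_l|\omega'|^{2l},\qquad\varphi(\omega)=e^{-|\omega|^2/2}+\mathrm i\varepsilon\,p(\omega')\,\omega_m^2\,e^{-|\omega|^2/4}.$$

Since $p$ is odd, the second term is the Fourier transform of a real polynomial times $e^{-|y|^2}$. That term and its first two derivatives vanish at zero. For small $\varepsilon>0$, $\varphi$ is therefore the characteristic function of a whitened vector $y$.

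Let $\theta$ be a unit vector in the first $n$ coordinates. Its orthogonal complement in $\mathbb R^{n+1}$ contains the $(n+1)$th coordinate vector. It therefore has an orthonormal basis $w_1,\dots,w_n$ whose $(n+1)$th coordinates all equal $n^{-1/2}$. Let $W$ have as rows $\theta,w_1,\dots,w_n$ and the $m$th coordinate vector, and put $z=Wy$.

Since $p(tw_j)=0$ for all $t$, every pair of components other than $(z_1,z_m)$ is independent. For that pair, the joint characteristic function minus the product of the marginal ones is

$$\mathrm i\varepsilon\Big(\sum_{l=1}^n\theta_ls^{2l+3}\Big)e^{-s^2/4}\ t^2e^{-t^2/4},$$

which is not identically zero. Its product form gives

$$\operatorname{cov}(g(z_1),g'(z_m))=\Big(\sum_l\theta_l\alpha_l(g)\Big)\beta(g'),$$

for linear functionals $\alpha_l,\beta$ that do not depend on $\theta$. If $\dim\mathcal F_1\le n-1$, some unit $\theta$ makes the first factor vanish on $\mathcal F_1$. Then $\rho(Wy)=0$, although $z_1$ and $z_m$ are dependent. ■

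## 5 Conclusions

We have shown that the $\mathcal F$-correlation remains a valid ICA contrast when the Gaussian RKHS is reduced to two dimensions per component, for any number of sources. The saving comes from the ICA model itself, since for general random vectors the required dimension lies between $m-2$ and $2m-2$.

The resulting criterion is a form of the nonlinear decorrelation of Jutten and Herault (1991). The equation $M(b;f)=0$ is the fixed-point equation of FastICA, and the quantity $E[f'(x_i)-x_if(x_i)]$ in Step 4 is its familiar local nondegeneracy constant (Hyvärinen, 1999). That equation has spurious solutions in general (Wei, 2014). Theorem 1 shows that independent nonlinearities, together with their mutual covariances, exclude all spurious orthogonal matrices.

Cumulants of a fixed order give other finite systems of identifying equations, under nonvanishing or genericity conditions on the sources (Comon, 1994, Mesters and Zwiernik, 2022, Ribot et al., 2025). Here the genericity is placed on the functions, and the sources are arbitrary. A related use of randomness appears in Yeredor (2000) and Goyal et al. (2014), who evaluate derivatives of the joint log-characteristic function at generic points. Their statistics are $m$-variate and are not correlations between functions of single components. Our arguments with log-characteristic functions follow the tradition of Kagan et al. (1973). The gain of smoothness in Lemma 4 is in the spirit of regularity results for addition formulas (Bonk, 1994).

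Our results concern the population contrast and its global minima. The constant $c$ depends on the sources and on the draw, and we have not quantified it. We also leave open whether a common space of dimension two suffices in Theorem 2.

## A Band-limited nonlinearities

In this appendix we complete the proof of Theorem 2. We must show that, almost surely, no unit vector with $r(b)\ge1$ satisfies $M(b;f)=M(b;g)=0$. We show that these equations depend locally on $r(b)$ parameters, while their rank is $2r(b)$.

### A.1 A countable decomposition

Fix the support $S$ and the signs of $b$. Changing the signs of sources, we may take $0<b_k<1$ on $S$, since $|S|\ge2$. For $0<\beta<1$, view $h_k^\beta=h_k(\beta\,\cdot)$ as a distribution on $(0,1)$, and let $D=t\,d/dt$. A change of variables shows that the pairing of $D^nh_k^\beta$ with a test function is smooth in $\beta$, and that

$$\beta\,\partial_\beta D^nh_k^\beta=D^{n+1}h_k^\beta. \tag{11}$$

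Call $l\in S$ *free* at $b$ if $D^nh_l^{b_l}\in V(b)$ for all $n$. In that case $h_l$ solves a linear differential equation with constant coefficients in the variable $\log t$, on $(0,b_l)$. It agrees there with an exponential polynomial $\eta_l$ in $\log t$, which is determined by the germ of $h_l$ at $0^+$.

The span of the $D^n\eta_l$ is finite-dimensional, and each dilation maps it onto itself. Hence the span of the $D^nh_l^{b_l}$ does not depend on $b_l$. If $J$ is the set of free indices, the sum $\mathcal U\subset V(b)$ of these spans depends only on $J$.

Choose $I\subset S\setminus J$ so that the $h_k^{b_k}$, for $k\in I$, form a basis of $V(b)$ modulo $\mathcal U$. For each remaining index $l\in S\setminus(I\cup J)$, choose $n_l\ge0$ with

$$D^{n_l}h_l^{b_l}\in V(b),\qquad D^{n_l+1}h_l^{b_l}\notin V(b).$$

There are countably many choices of the support, signs, $J$, $I$ and $(n_l)$. Let $Y$ be the set of unit vectors admitting one fixed choice. On $Y$, the number $r=r(b)=\dim\mathcal U+|I|-1$ is constant. Every open cover of $Y$ has a countable subcover, so it suffices to treat a neighborhood of one point $b^0\in Y$.

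### A.2 Local parameters

Fix $l\in S\setminus(I\cup J)$. Choose $r+2$ real functionals, each the real or imaginary part of pairing with a test function, that are independent on $V(b^0)+\mathbb R\,D^{n_l+1}h_l^{b_l^0}$. Apply them to a basis of $\mathcal U$, to the $h_k^{\beta_k}$ for $k\in I$, and to $D^{n_l}h_l^{\beta_l}$. Let $\delta_l(\beta_I,\beta_l)$ be the resulting determinant.

This determinant is smooth and vanishes on $Y$. By (11), its derivative in $\beta_l$ is nonzero at $b^0$. The implicit function theorem gives a smooth function $\gamma_l$ with $b_l=\gamma_l(b_I)$ for all $b\in Y$ near $b^0$.

For $\theta=(\beta_I,p)$ with $p\in\mathcal U$, set $\beta_l=\gamma_l(\beta_I)$ and

$$w_\theta=p+\sum_{k\in S\setminus J}\beta_k^2h_k^{\beta_k}.$$

A vector $b\in Y$ near $b^0$ corresponds, continuously, to $\theta(b)=(b_I,\sum_{l\in J}b_l^2h_l^{b_l})$. At this parameter we have $w_\theta\in V(b)$ and $w_\theta(0)=-1$, and

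$$\prod_k\varphi_k(b_kt)=\exp\int_0^ts\,w_\theta(s)\,ds. \tag{12}$$

The map $\theta\mapsto w_\theta(0)$ has nonzero differential at $\theta(b^0)$. If $J\ne\varnothing$, this follows by varying $p$. If $J=\varnothing$, dilation by $\tau<1$ preserves the relations $D^{n_l}h_l^{b_l^0}\in V(b^0)$. Thus $\gamma_l(\tau b_I^0)=\tau b_l^0$ for $\tau$ slightly below one, and along this path $w_\theta(0)=-\tau^2$.

Near $\theta(b^0)$, the equation $w_\theta(0)=-1$ therefore defines a manifold $\Theta$ of dimension $r$.

### A.3 The equations

For the sinc kernel, $f(u)=\int_{-1}^1e^{\mathrm itu}\check f(t)\,dt$, where $\check f(t)=\frac12\sum_n2^{-n}\xi_ne^{-\mathrm itu_n}$. Let $v$ range over a basis of $\mathcal U$ and the functions $h_k^{\beta_k}$ for $k\in I$. Put $\tilde v=v+v(0)w_\theta$, and define

$$H_v(\theta;f)=2\operatorname{Im}\int_0^1\check f(t)\,t\,\tilde v(t)\exp\Big(\int_0^ts\,w_\theta(s)\,ds\Big)dt.$$

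These functions have the regularity required by Lemma 1, because $t\,h_k^\beta(t)=\psi_k'(\beta t)/\beta$ and $\psi_k$ is $C^2$.

At $\theta=\theta(b)$, the $\tilde v$ span the $r$-dimensional space of elements of $V(b)$ that vanish at zero. By (5) and (12), we have $H_v(\theta;f)=\lambda^TM(b;f)$, where $\lambda$ is associated with $\tilde v$. So if $M(b;f)=M(b;g)=0$, then all the $H_v(\theta(b);f)$ and $H_v(\theta(b);g)$ vanish.

By the argument for (6), their Jacobian has rank $r$ in the coefficients of $f$ and rank $r$ in those of $g$. Since $2r>r=\dim\Theta$, Lemma 1 almost surely excludes every such $b$. ■

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *Advances in Neural Information Processing Systems*, 36.

Bach, F. R. and Jordan, M. I. (2001). Kernel independent component analysis. Report UCB/CSD-01-1166, University of California, Berkeley.

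Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bonk, M. (1994). The addition theorem of Weierstraß's sigma function. *Mathematische Annalen*, 298.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314.

Fukumizu, K., Gretton, A., Sun, X., and Schölkopf, B. (2008). Kernel measures of conditional dependence. In *Advances in Neural Information Processing Systems*, 20.

Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. arXiv:1306.5825.

Gretton, A., Herbrich, R., Smola, A., Bousquet, O., and Schölkopf, B. (2005). Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6.

Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10(3):626–634.

Jitkrittum, W., Szabó, Z., and Gretton, A. (2017). An adaptive test of independence with analytic kernel embeddings. In *Proceedings of ICML*, pages 1742–1751.

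Jutten, C. and Herault, J. (1991). Blind separation of sources, part I. *Signal Processing*, 24:1–10.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lukacs, E. (1970). *Characteristic Functions*. Griffin, second edition.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618.

Mesters, G. and Zwiernik, P. (2022). Non-independent components analysis. arXiv:2206.13668.

Ribot, Á., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Sauer, T., Yorke, J. A., and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65.

Sela, M. and Kimmel, R. (2016). Randomized independent component analysis. arXiv:1609.06942.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12.

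Szabó, Z. and Sriperumbudur, B. K. (2018). Characteristic and universal tensor product kernels. *Journal of Machine Learning Research*, 18.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wei, T. (2014). A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing*, 80.
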